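# The time complexity of sparse regression and eigenvalue computation at high accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order method that makes $r$ gradient queries to a sparse matrix spends $r\times\mathrm{nnz}$ time on them. Assuming the Strong Exponential Time Hypothesis (SETH), we prove that no algorithm improves on this by a polynomial factor for five basic regression and eigenvalue tasks, for $r$ up to the order of the dimension. In particular, for $d\times d$ matrices with $O(d)$ nonzero entries, the exact optimal value of one well-conditioned least-squares problem has bit complexity $d^{2\pm o(1)}$. Computing the spectrum to inverse polynomial accuracy also requires time $d^{2-o(1)}$.

The proofs rest on one construction. It writes the number of satisfying assignments of an $n$-variable formula as the trace of a product of constantly many sparse matrices of size roughly $2^{n/2}$. It also shows that SETH implies the $k$-Cycle Hypothesis.

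## 1 Introduction

Large sparse regression and eigenvalue problems are usually solved by repeatedly multiplying the matrix by a vector. Each product is a gradient query to a quadratic, and its cost is proportional to the number $\mathrm{nnz}$ of nonzero entries. In dimension $d$, the conjugate gradient (CG) and Lanczos methods terminate after $d$ products. Their arithmetic cost of $d\times\mathrm{nnz}$ is quadratic even for the sparsest inputs.

**Gradient queries and sparsity.** Braverman, Hazan, Simchowitz and Woodworth [BHSW20] asked whether sparsity can be exploited further at high accuracy. They proved that $\widetilde\Omega(d)$ queries are needed for dense matrices. Padding with zeros gives $\widetilde\Omega(\sqrt{\mathrm{nnz}})$ queries for sparse ones, and hence time $\widetilde\Omega(\mathrm{nnz}^{3/2})$ for methods that perform their products one by one.

Counting exact queries cannot give more, because a symmetric matrix with $s^2$ nonzeros can be learned from $O(s)$ products. Indeed, $s+1$ Gaussian queries almost surely determine every row with at most $s$ nonzeros and identify the other rows. There are at most $s$ of those, and each can be queried directly.

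A query bound also says nothing about algorithms that read the entries. For a dense matrix, an entire Krylov sequence can be computed much faster than by successive products [KG85]. Whether sparse matrices admit a similar shortcut is a question about running time.

**Our results.** We show that, under SETH, there is no such shortcut for the five tasks in Table 1. Each requires time $r\cdot\mathrm{nnz}^{1-o(1)}$ for every randomized algorithm with full access to the input. This holds when $\mathrm{nnz}=O(d)$ and $r=\Theta(d^\gamma)$, for any fixed rational $\gamma\in(0,1]$.

| Task | Error | Products used by a standard method |
|---|---|---|
| Largest eigenvalue, constant gap | $2^{-r}$ | $O(r)$, power method |
| Sum of the top $r$ eigenvalues, constant gap | $1/\mathrm{poly}(d)$ | $O(r\log d)$, block power method |
| Optimal value of one well-conditioned regression | $2^{-r}$ | $O(r)$, gradient descent |
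| Optimal value of a regression with $r$ responses | $1/\mathrm{poly}(d)$ | $O(r\log d)$, gradient descent |
| The $r$-th CG iterate, condition number at most $r^2$ | $1/\mathrm{poly}(d)$ | $r$, CG |

*Table 1. In each row the lower bound matches the number of products times $\mathrm{nnz}$, up to a factor $d^{o(1)}$. In the two regression rows it is also matched in bit operations.*

In the first four tasks the output is a single number, so the bounds do not come from output length. At $r=\Theta(d)$ they reach the exponent $2$ of CG and Lanczos.

One case considered in [BHSW20] remains open: a *single* polynomially conditioned system, or a single eigenvalue, at inverse polynomial accuracy. For linear systems there is an obstacle. Unless nondeterministic SETH fails, no deterministic reduction from satisfiability can give a bound polynomially larger than $\mathrm{nnz}\cdot\log(\kappa/\epsilon)$ (Remark 2.6). Our bound for one regression attains this limit.

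**Related work.** Query lower bounds for these problems appear in [SAR18, BHSW20], and sharper ones for linear systems in [DEM26, Sha26]. They are unconditional but apply only to oracle access. On the algorithmic side, Peng and Vempala [PV21] solved sparse systems faster than matrix multiplication in bit complexity. Kelner [Kel26] recently obtained $\widetilde O(d\cdot\mathrm{nnz}\cdot\log(\kappa/\epsilon))$ bit operations.

Earlier hardness results for sparse systems start from assumptions about linear algebra itself. These are the hardness of general systems [KZ17, KWZ20] or of computing rank [BV21].

The closest work is by Musco, Netrapalli, Sidford, Ubaru and Woodruff [MNS+18], who reduce triangle detection to accurate estimation of spectral sums. We use their idea of reading a combinatorial count from one coefficient of a power series. Triangles in an $m$-edge graph can be found in time $O(m^{3/2})$, so they cannot yield quadratic bounds.

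Quadratic hardness of longer directed cycles has been adopted as a separate assumption, the $k$-Cycle Hypothesis [AHR+19]. Reductions from Max-3-SAT give the exponent $3/2$ [LVW18, LV20]. The exponent $2$ was obtained from clique hypotheses for weighted cycles and for "combinatorial" algorithms [LVW18]. We are not aware of an earlier derivation of this hypothesis, or of the bounds in Table 1, from SETH.

**Proof techniques.** Split an assignment into halves $x$ and $y$, viewed as integer vectors. A vertex of a graph of size roughly $2^{n/2}$ can remember only one half. However, a walk along the progression $x,\ x+y,\ x+2y,\dots$ reveals matching coordinates of both halves whenever it updates a coordinate. It can therefore check the clauses over several passes.

The walk cannot remember $y$, so nothing yet forces it to use the same increment $z^{(l)}$ in every pass. We enforce this with the identity

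$$
\sum_{l=1}^K\|z^{(l)}-y\|^2=2\langle y,x\rangle+\sum_{l=1}^K\|z^{(l)}\|^2+\Big(K\|y\|^2-2\Big\langle y,\ x+\sum_{l=1}^K z^{(l)}\Big\rangle\Big). \tag{1}
$$

The right side involves $y$ only at the start and the end of the walk. Taking a trace forces these two copies of $y$ to agree without storing either one.

Sums of squares of this kind go back to Behrend [Beh46] and Strassen [Str87], and were used in fine-grained reductions in [ALW14]. Our use of (1) is modeled on the degeneration of graph tensors by Vrana and Christandl [VC17]. Updating one part of a vector per layer resembles Hesse's graphs [Hes03]. Our contribution is that the resulting graph can be kept sparse while it evaluates an arbitrary formula of bounded width.

### 1.1 Notation

Norms are Euclidean or spectral unless marked otherwise, and $\log d$ is to base $2$. Eigenvalues are listed in decreasing order. We write $\mathrm{gap}(M)=(\lambda_1-\lambda_2)/\lambda_1$ and $\mathrm{cond}(A)=\lambda_1/\lambda_d$.

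For $A\succ0$, the regression objective $f_{A,b}(x)=\frac12x^\top Ax-b^\top x$ has minimum value $-\frac12b^\top A^{-1}b$.

The notation $\widetilde O$ hides polylogarithmic factors. Implied constants may depend on the fixed parameters $w,D,k,C$ introduced below.

## 2 Main Results

Algorithms run on a word RAM with logarithmic word size. They may be randomized, and must succeed on each input with probability at least $2/3$.

**Hypothesis (SETH [IP01], randomized form).** For every $\delta>0$ there is a $w$ such that satisfiability of $w$-CNF formulas on $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$.

**Definition 2.1.** A *sparse instance* of dimension $d$ and precision $C$ consists of matrices and vectors with $d$ rows, each given as a list of at most $10d$ nonzero entries. Every entry lies in $[-2,2]$ and is an integer multiple of $2^{-C\lceil\log d\rceil}$.

A task with parameter $r$ *requires time $r\,d^{1-o(1)}$* if the following holds. For every rational $\gamma\in(0,1]$ and every $\eta>0$, there is a $C$ such that no algorithm performs the task in time $O(r\,d^{1-\eta})$ on sparse instances of precision $C$ with $r=\lfloor d^\gamma/2\rfloor$.

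When a task has error $d^{-C}$, this is the same constant $C$.

### 2.1 Eigenvalue Problems

**Theorem 2.2.** *Under SETH, each of the following requires time $r\,d^{1-o(1)}$.*

*(a) Given $M\succ0$ with $\mathrm{gap}(M)\ge1/20$, estimate $\lambda_1(M)$ within $2^{-r}$.*

*(b) Given $M\succ0$ with $\lambda_r(M)-\lambda_{r+1}(M)\ge1/2$, estimate $\lambda_1(M)+\dots+\lambda_r(M)$ within $d^{-C}$.*

The quantity in (b) is the variance explained by the top $r$ principal components. Taking $\gamma=1$ shows that no $O(d^{2-\eta})$-time algorithm computes the spectrum of a sparse symmetric matrix to every inverse polynomial accuracy.

### 2.2 Linear Regression

Call a symmetric matrix $A$ *benign* if it is diagonally dominant and $\frac34I\preceq A\preceq\frac54I$.

**Theorem 2.3.** *Under SETH, each of the following requires time $r\,d^{1-o(1)}$.*

*(a) Given a benign $A$ and $b\in\mathbb R^d$, estimate $b^\top A^{-1}b$ within $2^{-r}$.*

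*(b) Given a benign $A$ and $Y\in\mathbb R^{d\times r}$, estimate $\operatorname{tr}(Y^\top A^{-1}Y)$ within $d^{-C}$.*

Both bounds are matched by iterative refinement with an exact residual, as in [Wan06].

**Corollary 2.4.** *For each fixed $C$, both tasks of Theorem 2.3 can be performed in $\widetilde O(rd)$ bit operations. The exact rational value of $b^\top A^{-1}b$ can be computed in $\widetilde O(d^2)$ bit operations. Under SETH, for every $\eta>0$ there is a $C$ for which this exact value cannot be computed in time $O(d^{2-\eta})$.*

*Proof.* Put $\rho_0=b$. Let $y_t$ be $\rho_t$ rounded to the nearest integer vector, and set $\rho_{t+1}=2(\rho_t-Ay_t)$. Then
$$\|\rho_{t+1}\|\le\tfrac12\|\rho_t\|+\tfrac54\sqrt d .$$
Hence $\|\rho_t\|=O(\sqrt d)$, and all entries have $O(\log d)$ bits. Moreover,
$$A^{-1}b=\sum_{t<T}2^{-t}y_t+2^{-T}A^{-1}\rho_T .$$
So $T$ steps, each of cost $\widetilde O(d)$, give $b^\top A^{-1}b$ within $O(d\,2^{-T})$. For (a), take $T=r+O(\log d)$. For (b), take $T=O(\log d)$ for each column of $Y$.

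By Cramer's rule, the exact value has a numerator and denominator of $O(d\log d)$ bits. Continued fractions therefore recover it after $T=O(d\log d)$ steps. Conversely, the exact value gives $d$ bits of accuracy in time $\widetilde O(d)$, so Theorem 2.3(a) applies with $\gamma=1$. ∎

The next theorem says that CG itself cannot be fast-forwarded. Its $r$-th iterate $x_r$ is the minimizer of $f_{A,b}$ over $\mathrm{span}\{b,Ab,\dots,A^{r-1}b\}$.

**Theorem 2.5.** *Under SETH, the following requires time $r\,d^{1-o(1)}$: given $b$ and $A\succ0$ with $\mathrm{cond}(A)\le r^2$, output $\widehat x$ with $\|\widehat x-x_r\|\le d^{-C}$.*

**Remark 2.6 (the limit of such reductions).** Nondeterministic SETH [CGI+16] asserts that for every $\delta>0$ there is a $w$ for which unsatisfiability of $w$-CNF formulas cannot be certified in time $O(2^{(1-\delta)n})$. The argument of [CGI+16] applies to regression as follows.

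Suppose a deterministic reduction asks for $b^\top A^{-1}b$ within $\epsilon$ on a sparse instance with $A\succeq I/\kappa$. A nondeterministic machine can guess a vector $\widehat x$ with $O(\log(d\kappa/\epsilon))$ bits per entry and check that
$$\|A\widehat x-b\|\le\frac{\epsilon}{2\kappa\sqrt d}.$$
Then $b^\top\widehat x$ is a valid answer, obtained in time $\widetilde O(\mathrm{nnz}\cdot\log(\kappa/\epsilon))$. If a solver with that running time made the reduction refute SETH, the reduction would already refute nondeterministic SETH.

## 3 Proof of Theorems 2.2, 2.3 and 2.5

All five bounds pass through one counting problem.

**Definition 3.1.** A *network* of depth $k\ge2$ with $q$ pairs is a simple directed graph with layers $0,\dots,k$, in which every edge goes from a layer to the next. Layer $0$ is $\{s_1,\dots,s_q\}$ and layer $k$ is $\{t_1,\dots,t_q\}$.

Its *size* is $m=\sum_v(1+\deg^+v)^2$, where $\deg^+$ denotes out-degree. Its *path matrix* $P$ has $P_{ij}$ equal to the number of paths from $s_i$ to $t_j$.

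A network has at most $m$ vertices and at most $m$ edges. Thus $2q\le m$ and $\sum_{i,j}P_{ij}\le m^k$.

Our main technical result is the following.

**Theorem 3.2.** *Fix integers $D\ge w\ge1$, and let $k=D\big(\binom Dw+2\big)$. Let $\Phi$ be a $w$-CNF formula on $n$ variables, where $2D$ divides $n$. In time $\widetilde O(\bar m)$, where*
$$\bar m=2^{\frac n2\left(1+\frac{2w+4}{D}\right)},$$
*one can construct a network of depth $k$ and size $O(\bar m)$ such that $\operatorname{tr}P$ is the number of satisfying assignments of $\Phi$.*

The next proposition, proved in Section 4, transfers this to linear algebra.

**Proposition 3.3.** *Fix $k\ge2$ and put $C=10(k+2)^2$. Let $d$ be a sufficiently large power of two, and let $r\le d/2$. Choose any one of the five tasks in Theorems 2.2, 2.3 and 2.5, with parameters $d,r,C$.*

*Consider a network of depth $k$ and size at most $d/10$, with $1\le q\le r/(C\log d)$ pairs. One can decide whether $\operatorname{tr}P>0$ with at most three calls to the task and $\widetilde O(d)$ further time. For the task of Theorem 2.5, one call suffices.*

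*Proof of Theorems 2.2, 2.3 and 2.5.* Fix $\gamma$ and $\eta$. Decreasing $\eta$ only strengthens the claim, so assume $\eta\le\gamma$. Take $w$ from SETH with $\delta=\eta/5$. Choose $D$ with $(2w+4)/D\le\eta/4$. This determines $k$ and $C$.

Suppose one of the tasks can be performed in time $O(r\,d^{1-\eta})$. Given a $w$-CNF formula, add fewer than $2D$ dummy variables and build the network of Theorem 3.2. Let $d$ be the least power of two that is at least ten times its size. Put
$$r=\lfloor d^\gamma/2\rfloor,\qquad q=\lfloor r/(C\log d)\rfloor .$$

Split the pairs $(s_i,t_i)$ into $\widetilde O(d/r)$ groups of at most $q$ pairs. For each group, delete the other sources and sinks and apply Proposition 3.3. The formula is satisfiable exactly when some group has positive trace.

We make each group's error probability at most $1/(10d)$ by $O(\log d)$ repetitions. For the scalar tasks we take medians of the estimates. For Theorem 2.5 we take a majority of the decisions.

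The total time is
$$\widetilde O\Big(\frac dr\,\big(r\,d^{1-\eta}+d\big)\Big)=\widetilde O(d^{2-\eta}).$$
Since $d=O(2^{(n/2)(1+\eta/4)})$ and $(1+\eta/4)(2-\eta)\le2-\eta/2$, this is at most $2^{(1-\eta/4)n}\,\mathrm{poly}(n)$. That contradicts the choice of $w$. ∎

**Corollary 3.4 (SETH implies the $k$-Cycle Hypothesis).** *Under SETH, for every $\eta>0$ there is a $k$ such that a directed cycle of length $k$ in an $m$-edge graph cannot be detected in time $O(m^{2-\eta})$.*

*Proof.* Assume $\eta\le1$, and choose $w,D,k$ as above. In the network of Theorem 3.2, identify each $s_i$ with $t_i$. The resulting graph has a directed $k$-cycle exactly when $\operatorname{tr}P>0$. The same running time calculation applies. ∎

### 3.1 Proof of Theorem 3.2

Let $B=2^{n/(2D)}$ and $\Sigma=\{0,\dots,B-1\}$. Identify an assignment with a pair $(x,y)\in\Sigma^D\times\Sigma^D$, and call $(x_j,y_j)$ its $j$-th *block*.

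Let $S_1,\dots,S_K$ be the $w$-element subsets of $\{1,\dots,D\}$, so that $K=\binom Dw$. Every clause involves at most $w$ blocks. We can therefore write $\Phi=\Phi_1\wedge\dots\wedge\Phi_K$, where $\Phi_l$ depends only on the blocks in $S_l$.

**The process.** We describe a nondeterministic process. Its state consists of a register $u\in\mathbb Z^D$, an integer counter $\alpha$, and a buffer holding at most $w$ elements of $\Sigma^2$.

For each $y\in\Sigma^D$ there is a starting state $s_y$, with $u=y$, $\alpha=0$ and an empty buffer. The process makes $K+2$ passes. Each pass has one step for each $j=1,\dots,D$, in order.

1. *Opening pass.* Choose $x_j\in\Sigma$. Add $2u_jx_j$ to $\alpha$, and then set $u_j\leftarrow x_j$.

2. *Checking pass $l$, for $l=1,\dots,K$.* Choose $z^{(l)}_j\in\Sigma$.
   - If $j\in S_l$, append the pair $\big(u_j-(l-1)z_j^{(l)},\ z^{(l)}_j\big)$ to the buffer. The step is forbidden if this pair is not in $\Sigma^2$.
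   - Add $(z_j^{(l)})^2$ to $\alpha$, and set $u_j\leftarrow u_j+z^{(l)}_j$.
   - If $j=D$, the step is allowed only if the buffer, read as values of the blocks in $S_l$, satisfies $\Phi_l$. The buffer is then emptied.

3. *Closing pass.* Choose $y'_j\in\Sigma$. Add $K(y'_j)^2-2y'_ju_j$ to $\alpha$, and then set $u_j\leftarrow y'_j$.

For $t<k$, layer $t$ of the network consists of the states reachable after $t$ steps. Layer $k$ consists of the states $t_y$, for $y\in\Sigma^D$, with $u=y$, $\alpha=0$ and an empty buffer. The edges are the allowed steps between these states.

Different choices in a step give different values of $u_j$. Hence paths correspond bijectively to runs of the process.

**The trace.** Consider a run that starts at $s_y$ and chooses $y'=y$ in the closing pass. Just before that pass, the register holds $x+\sum_lz^{(l)}$. The final counter is therefore the right side of (1), so
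$$\alpha=\sum_{l=1}^K\|z^{(l)}-y\|^2 .$$
The run ends at $t_y$ exactly when $z^{(l)}=y$ for every $l$.

In that case the register holds $x+(l-1)y$ at the start of checking pass $l$. The pairs appended during that pass are then the true blocks $(x_j,y_j)$ for $j\in S_l$. So all steps are allowed exactly when $(x,y)$ satisfies every $\Phi_l$. It follows that
$$P_{yy}=\#\{x:\ (x,y)\text{ satisfies }\Phi\}.$$
Summing over $y$ gives the claimed value of $\operatorname{tr}P$.

**The size.** Throughout any run, $0\le u_j\le(K+1)B$ and $|\alpha|\le4(K+1)DB^2$. The buffer takes $O(B^{2w})$ values. Each layer therefore has $O(B^{D+2w+2})$ states, and each state has out-degree at most $B$.

The size is thus $O(B^{D+2w+4})=O(\bar m)$. The layers can be generated in order, at a cost of $\mathrm{poly}(n)$ for each state and choice. ∎

## 4 Proof of Proposition 3.3

Let $N$ be the adjacency matrix of the network, with $N_{uv}=1$ for each edge $u\to v$. Put
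$$H=N+N^\top,\qquad \tau=d^{-(2k+4)} .$$
Then $\|H\|\le d/10$, $q\le d/20$ and $d^{-C}\le\tau^{2k+1}$. Each step of $H$ changes the layer by one, so
$$
(H^h)_{s_it_j}=0\quad(h<k),\qquad (H^k)_{s_it_j}=P_{ij}. \tag{2}
$$

Every matrix and vector passed to a task below has at most $10d$ nonzeros. Its entries lie in $[-2,2]$ and are multiples of $\tau^{k+1}$. These are therefore sparse instances of precision $C$, and each can be built in time $\widetilde O(d)$.

### 4.1 Regression with $r$ responses

Pad $H$ with zeros to dimension $d$, and let $A=I-\tau H$. This matrix is benign. Let $Y_\pm$ have the columns $e_{s_i}\pm e_{t_i}$ for $i\le q$, followed by zero columns. By the Neumann series and (2),
$$
\frac{\operatorname{tr}(Y_+^\top A^{-1}Y_+)-\operatorname{tr}(Y_-^\top A^{-1}Y_-)}4=\sum_{i}(A^{-1})_{s_it_i}=\tau^k\operatorname{tr}P+\mathcal E,
$$
where
$$|\mathcal E|\le d\sum_{h>k}(\tau d)^h\le2\tau^k/d .$$
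Two calls with error $d^{-C}$ therefore determine the integer $\operatorname{tr}P$.

### 4.2 A single regression

We place the sums along the diagonals of $P$ in different digits of one number. Add vertices $a_1,\dots,a_q$ and $c_1,\dots,c_q$, with edges
$$a_i\to s_i,\quad t_i\to c_i\quad(i\le q),\qquad a_i\to a_{i+1},\quad c_i\to c_{i+1}\quad(i<q).$$
The graph remains acyclic. The sum $\sum_v(1+\deg^+v)^2$ grows by at most $16q$, so it stays below $d$.

Let $N'$ be the new adjacency matrix, padded with zeros. Set
$$X=I-\tau N',\qquad A=X^\top X .$$
Row $v$ of $X$ has $1+\deg^+v$ nonzeros, so $\mathrm{nnz}(A)\le2d$. The absolute row sums of $A-I$ are at most $3\tau d\le1/4$, so $A$ is benign.

The vertex $c_q$ has no outgoing edge, which gives $X^{-\top}e_{c_q}=e_{c_q}$. A path from $a_1$ to $c_q$ through $s_i$ and $t_j$ has length $q+k+1+i-j$. Hence
$$
\zeta:=e_{a_1}^\top A^{-1}e_{c_q}=e_{a_1}^\top X^{-1}e_{c_q}=\sum_{i,j}P_{ij}\,\tau^{\,q+k+1+i-j}.
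$$
Since $\sum_{i,j}P_{ij}\le d^k<1/\tau$, there are no carries in base $1/\tau$. The digit of $\zeta$ in position $q+k+1$ is therefore $\operatorname{tr}P$.

The number $\zeta$ is a multiple of $\tau^{2q+k}$, and
$$(2q+k)\log(1/\tau)\le2(k+2)^2q\log d\le r/5 .$$
With $b_\pm=e_{a_1}\pm e_{c_q}$, we have
$$4\zeta=b_+^\top A^{-1}b_+-b_-^\top A^{-1}b_- .$$
Estimates of these two values within $2^{-r/4}$ thus determine $\zeta$ exactly by rounding. In particular, two calls with error $2^{-r}$ suffice.

### 4.3 The largest eigenvalue

By Section 4.2, it is enough to estimate $b^\top A^{-1}b$ within $2^{-r/4}$ for $b=b_\pm$. We couple $b$ to a known eigenvector through a coordinate where that eigenvector is exponentially small.

Let $\ell=\lfloor r/5\rfloor$. Let $Z\in\mathbb R^{\ell\times(\ell+1)}$ have the rows $(e_i-\frac12e_{i-1})^\top$ for $i=1,\dots,\ell$, and put $L=Z^\top Z$.

The singular values of $Z$ lie in $[\frac12,\frac32]$. So $L$ has a simple eigenvalue $0$, and its other eigenvalues lie in $[\frac14,\frac94]$. Its kernel is spanned by $(2^{-i})_{i=0}^\ell$. The squared last coordinate of the unit kernel vector $v$ is
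$$\theta=\frac{3}{4^{\ell+1}-1}=\Theta(2^{-2r/5}).$$

Adjust the padding of $A$ so that the following matrices have dimension $d$:
$$
G=\begin{pmatrix}L&\frac1{16}e_\ell b^\top\\[2pt] \frac1{16}b\,e_\ell^\top&A\end{pmatrix},\qquad M=\tfrac14(3I-G).
$$
Write $-\mu$ for the least eigenvalue of $G$. The quadratic form of $G$ vanishes at $(v,0)$, but $G(v,0)\ne0$. Hence $G$ is not positive semidefinite, and $\mu>0$.

The off-diagonal part of $G$ has norm $\sqrt2/16<0.1$. By Weyl's inequality, $\mu\le0.1$ and the other eigenvalues of $G$ lie in $[0.15,\,2.35]$. Consequently $M\succ0$, $\mathrm{gap}(M)\ge1/20$ and $\lambda_1(M)=(3+\mu)/4$.

Define $g$ and $\psi$ by
$$g(x)=b^\top(A+xI)^{-1}b,\qquad e_\ell^\top(L+xI)^{-1}e_\ell=\frac\theta x+\psi(x).$$
On $[0,0.1]$, the spectral bounds on $A$ and $L$ give
$$1\le g\le3,\qquad |g'|\le4,\qquad 0\le\psi\le4,\qquad |\psi'|\le16 .$$

The matrix $G+\mu I$ is singular and its diagonal blocks are positive definite. Taking a Schur complement gives
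$$\frac{256}{g(\mu)}=\frac\theta\mu+\psi(\mu).$$
It follows that $80\le\theta/\mu\le256$, and therefore
$$\frac{256}{g(0)}=\frac\theta\mu+\psi(0)+O(\theta).$$

To eliminate $\psi(0)$, repeat the construction with $A=I$, for which $g(0)=2$. Call the resulting value $\mu_0$. Subtracting the two equations gives
$$
\frac{256}{b^\top A^{-1}b}=128+\frac\theta\mu-\frac\theta{\mu_0}+O(\theta).
$$

An error of $2^{-r}$ in each top eigenvalue changes the right side by $O(2^{-r}/\theta)$. We thus obtain $b^\top A^{-1}b$ within $O(2^{-2r/5})$. Since $r\ge C\log d$, this is below $2^{-r/4}$ for large $d$.

We have used three calls, one each for $b_+$, $b_-$ and $\mu_0$. The remaining work is $O(1)$ arithmetic operations on $O(r)$-bit numbers.

### 4.4 The sum of the top $r$ eigenvalues

Pad $H$ with zeros to dimension $d$. Let $\Pi_\pm$ be the orthogonal projection onto the span of the vectors $e_{s_i}\pm e_{t_i}$ for $i\le q$, together with $r-q$ padding coordinates. Set
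$$M_\pm=\tfrac14I+\Pi_\pm+\tau H .$$
Since $\|\tau H\|\le1/8$, both matrices are positive definite and have $\lambda_r-\lambda_{r+1}\ge1/2$. Let $\Lambda_\pm$ be the sum of the top $r$ eigenvalues of $M_\pm$.

We use the standard perturbation series [Kat66]. On the circle $|z-1|=\frac12$, the resolvent
$$R_\pm(z)=(zI-\Pi_\pm)^{-1}=\frac1zI+\frac1{z(z-1)}\Pi_\pm$$
has norm at most $2$. Apply the argument principle to
$$\det(zI-\Pi_\pm-\tau H)=\det(zI-\Pi_\pm)\det(I-\tau R_\pm H)$$
with weight $z$, and integrate by parts. This gives
$$
\Lambda_\pm=\frac{5r}4+\sum_{h\ge1}\frac{\tau^h}{h}\cdot\frac1{2\pi\mathrm i}\oint\operatorname{tr}\big[(R_\pm(z)H)^h\big]\,dz .
$$
The terms with $h>k$ contribute at most $d\sum_{h>k}(\tau d)^h\le2\tau^k/d$ in absolute value.

Expand each remaining trace over closed walks that alternate between entries of $R_\pm$ and entries of $H$. The diagonal of $R_\pm$ does not depend on the sign. Its only off-diagonal entries are *jumps* between $s_i$ and $t_i$, of weight $\pm\frac1{2z(z-1)}$. Only walks with an odd number of jumps contribute to $\Lambda_+-\Lambda_-$.

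The jumps of such a walk change the layer by an odd multiple of $k$ in total. Its $h$ steps of $H$ must undo this change, so $h\ge k$.

If $h=k$, all steps of $H$ go in the same direction. The walk is then a path from some $s_i$ to $t_i$, closed by one jump. Each such path occurs with $k$ starting points and two orientations. Its weight is $\pm\frac{1}{2z^k(z-1)}$, which has residue $\pm\frac12$ at $z=1$. Therefore
$$
\big|\Lambda_+-\Lambda_--2\tau^k\operatorname{tr}P\big|\le4\tau^k/d ,
$$
and two calls determine $\operatorname{tr}P$.

### 4.5 The conjugate gradient iterate

Let $U_j$ be the Chebyshev polynomials of the second kind, given by $U_{-1}=0$, $U_0=1$ and $U_{j+1}(x)=2xU_j(x)-U_{j-1}(x)$. They satisfy
$$U_j(\cos\phi)=\frac{\sin((j+1)\phi)}{\sin\phi}.$$
In particular, $U_j(1)=j+1$ and $|U_j|\le2$ on $[-\frac34,\frac34]$.

We first show that applying $U_r$ to a suitable matrix isolates the diagonal of $P$. We then make CG apply this polynomial.

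The numbers $\cos\frac{j\pi}{r+1}$, with $j$ odd and $\frac{r+1}3\le j\le\frac{2(r+1)}3$, are zeros of $U_r$ in $[-\frac12,\frac12]$. At each of them $U_r'\ge1$. There are at least $q$ of them, so choose distinct ones $\xi_1,\dots,\xi_q$.

Let $\Delta$ be diagonal, with entry $\xi_i$ at both $s_i$ and $t_i$ and zero elsewhere. Obtain $\widetilde\Delta$ by approximating its entries within $\tau^{k+1}$ by multiples of $\tau^{k+1}$. Put
$$F=\widetilde\Delta+\tau H,\qquad u=\sum_ie_{s_i},\qquad v=\sum_ie_{t_i}.$$
Note that $\|F\|\le3/4$.

**Lemma 4.1.** *We have*
$$v^\top F^{k-1}U_r(F)\,u=\tau^k\Big(\sum_iU_r'(\xi_i)P_{ii}+O(1/d)\Big).$$

*Proof.* Let $p(x)=x^{k-1}U_r(x)$, and consider the polynomial $\varphi(t)=v^\top p(\Delta+tH)u$. Since $\Delta$ preserves layers, the coefficients of $t^h$ vanish for $h<k$.

*The coefficient of $t^k$.* The matrix $\Delta$ is zero on the interior layers. Among words in $\Delta$ and $H$ with exactly $k$ letters $H$, only those of the form $\Delta^aH^k\Delta^{a'}$ contribute. The monomial $x^{k-1+e}$ therefore contributes
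$$\sum_{i,j}P_{ij}\sum_{a+a'=e-1}\xi_j^a\,\xi_i^{a'} .$$
The inner sum is the divided difference of $x^e$ at $\xi_i$ and $\xi_j$.

By linearity, $P_{ij}$ is multiplied by the divided difference of $U_r$ at these points. This equals $0$ if $i\ne j$, and $U_r'(\xi_i)$ if $i=j$. So the coefficient of $t^k$ is $\sum_iU_r'(\xi_i)P_{ii}$.

*The higher coefficients.* The three-term recurrence gives
$$U_j(\Delta+tH)=U_j(\Delta)+2t\sum_{i=0}^{j-1}U_{j-1-i}(\Delta)\,H\,U_i(\Delta+tH).$$
For complex $|t|\le d^{-2}$ we have $\|tH\|\le1/(8r)$. Induction then shows that $\|U_j(\Delta+tH)\|\le4$ for all $j\le r$. Hence $|\varphi(t)|\le4q\le d$ on this disc.

By Cauchy's estimate, the terms of $\varphi(\tau)$ of order above $k$ sum to at most
$$2d(\tau d^2)^{k+1}=2\tau^k/d .$$

*The rounding.* On $[-1,1]$ we have $|p|\le r+1$, so Markov's inequality gives $|p'|\le(r+k)^2(r+1)\le d^3$. A function applied to symmetric matrices keeps its Lipschitz constant in the Frobenius norm. Replacing $\Delta$ by $\widetilde\Delta$ therefore changes $\varphi(\tau)$ by at most
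$$q\,d^3\sqrt d\,\tau^{k+1}\le\tau^k/d .\qquad∎$$

**The instance.** Let $J$ be half the adjacency matrix of the path on the vertices $0,\dots,r$. Then $U_j(J)e_0=e_j$ for $j\le r$, and $\|J\|=\cos\frac{\pi}{r+2}$. With $\sigma=\tau^k$, define in dimension $d$
$$S=J\oplus F\oplus0,\qquad A=I-S,\qquad b=e_0\oplus\sigma u\oplus0 .$$
Then $A\succ0$ and $\mathrm{cond}(A)=\cot^2\frac{\pi}{2(r+2)}\le r^2$.

**Lemma 4.2.** *Let $\rho'$ be the second block of the residual $\rho=b-Ax_r$. Then*
$$\Big\|\frac{r+1}{\sigma}\rho'-U_r(F)u\Big\|=O(\sigma^2d^3).$$

*Proof.* For $0\le j\le r$, set
$$h_j=U_j(S)b=e_j\oplus\sigma U_j(F)u\oplus0 .$$
Since $\|U_j(F)u\|\le2\sqrt q$, the Gram matrix of these vectors is $I+E$, with $\|E\|\le4\sigma^2q(r+1)\le\sigma^2d^2$.

The residual is a polynomial in $S$ applied to $b$. This polynomial has degree at most $r$ and takes the value $1$ at $1$. Hence
$$\rho=\sum_{j=0}^rc_jh_j,\qquad\text{where}\qquad\sum_{j=0}^r(j+1)c_j=1 .$$

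By optimality of $x_r$, the residual is orthogonal to $h_0,\dots,h_{r-1}$. So $c_j=-(Ec)_j$ for $j<r$, which gives
$$\sum_{j<r}|c_j|\le2\sqrt r\,\|E\|\,|c_r| .$$
The normalization gives $\big|c_r-\frac1{r+1}\big|\le\sum_{j<r}|c_j|$. Together these imply $|c_r|\le\frac2{r+1}$, and then
$$\sum_{j<r}(r+1)|c_j|+\big|(r+1)c_r-1\big|\le8\sqrt r\,\|E\| .$$
Finally, $\rho'=\sigma\sum_jc_jU_j(F)u$. The norm in the statement is therefore at most $16\sqrt{rq}\,\|E\|=O(\sigma^2d^3)$. ∎

**The decision.** Given $\widehat x$ with $\|\widehat x-x_r\|\le d^{-C}$, let $\widehat\rho\,'$ be the second block of $b-A\widehat x$. With $k$ sparse products in all, compute
$$Q=\frac{r+1}{\sigma\,\tau^{k}}\;v^\top F^{k-1}\widehat\rho\,' .$$

The error in $\widehat x$ changes $Q$ by $O(d^{2-C}\tau^{-2k})=O(1/d)$. The error in Lemma 4.2 changes it by $O(\sigma^2d^4\tau^{-k})=O(1/d)$. Lemma 4.1 now gives
$$Q=\sum_iU_r'(\xi_i)P_{ii}+O(1/d).$$
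Every $U_r'(\xi_i)$ is at least $1$, and every $P_{ii}$ is a nonnegative integer. Hence $Q>1/2$ exactly when $\operatorname{tr}P>0$. This completes the proof of Proposition 3.3. ∎

## References

[ALW14] A. Abboud, K. Lewi, R. Williams. Losing weight by gaining edges. ESA, 2014.

[AHR+19] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, N. Wein. Algorithms and hardness for diameter in dynamic graphs. ICALP, 2019.

[BV21] M. Bafna, N. Vyas. Optimal fine-grained hardness of approximation of linear equations. ICALP, 2021.

[Beh46] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 1946.

[BHSW20] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[CGI+16] M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, S. Schneider. Nondeterministic extensions of the Strong Exponential Time Hypothesis and consequences for non-reducibility. ITCS, 2016.

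[DEM26] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[Hes03] W. Hesse. Directed graphs requiring large numbers of shortcuts. SODA, 2003.

[IP01] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 2001.

[Kat66] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

[KG85] W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. *Theoret. Comput. Sci.*, 1985.

[Kel26] J. Kelner. Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101, 2026.

[KWZ20] R. Kyng, D. Wang, P. Zhang. Packing LPs are hard to solve accurately, assuming linear equations are hard. SODA, 2020.

[KZ17] R. Kyng, P. Zhang. Hardness results for structured linear systems. FOCS, 2017.

[LVW18] A. Lincoln, V. Vassilevska Williams, R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. SODA, 2018.

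[LV20] A. Lincoln, N. Vyas. Algorithms and lower bounds for cycles and walks: small space and sparse graphs. ITCS, 2020.

[MNS+18] C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, D. Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. ITCS, 2018.

[PV21] R. Peng, S. Vempala. Solving sparse linear systems faster than matrix multiplication. SODA, 2021.

[Sha26] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[SAR18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[Str87] V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.*, 1987.

[VC17] P. Vrana, M. Christandl. Entanglement distillation from Greenberger–Horne–Zeilinger shares. *Commun. Math. Phys.*, 2017.

[Wan06] Z. Wan. An algorithm to solve integer linear systems exactly using numerical methods. *J. Symbolic Comput.*, 2006.
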